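# Residual Scaling Cannot Guarantee Backward Stability of Peri-LN Transformers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peri-LN normalizes both the input and the output of each Transformer module. It has been argued that this keeps gradients stable, and that a smaller residual step $\Delta t$ stabilizes them further. We show that neither claim can become a general guarantee. First, we construct an open set of block weights and an open set of inputs on which, at depth $D$ and step $\Delta t=1/D$, Peri-LN gradients grow exponentially in $D$. Pre-LN gradients with the same weights stay bounded. Second, we determine the effect of the normalization constant $\varepsilon$. For one fixed periodic sequence of blocks, the input Jacobian has norm $\exp\Theta(D\min\{1,\Delta t/\sqrt\varepsilon\})$ at every input of an open set. Reducing $\Delta t$ therefore leaves the order of the exponent unchanged until $\Delta t$ reaches $\sqrt\varepsilon$. This rate is optimal for $\Delta t\le\sqrt\varepsilon$. For ReLU networks with uniform attention it is also optimal, at typical inputs, for larger steps.

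## I. Introduction

The placement of layer normalization (LN) affects how gradients pass through a deep Transformer. Pre-LN normalizes the input of each module [3]. Peri-LN also normalizes the output [2], which bounds every residual update and hence the growth of the hidden states.

Kan et al. [1] study both placements. For the backward pass, they show that the local sensitivity of a Peri-LN block is invariant under rescaling of the module output [1, Proposition 8], and they infer that its gradients are stable. They then multiply each update by a step $\Delta t<1$, and argue that this damps the sensitivities under either placement [1, Section V]. Later work gives upper bounds of the form $(1+\Delta t\,L)^D$ and notes that $L$ is unbounded for normalizations with $\varepsilon=0$ [4].

A large value of $L$ does not settle the matter. A normalization is sensitive only near its singular point, a trajectory need not stay near that point, and large Jacobians need not multiply to a large product. For fixed weights, one might expect small steps to give bounded gradients at all but exceptional inputs.

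We show that this fails. A Peri-LN network can drive its own module outputs down to size $\Delta t$ and hold them there. The output normalization then cancels the factor $\Delta t$, and the remaining dynamics can be chaotic. Our contributions are as follows.

- We give an open set of weights on which deleting the output normalization turns exponentially large gradients into bounded ones (Theorem 2).
- We construct fixed weights whose Jacobian has logarithmic norm of order $D\min\{1,\Delta t/\sqrt\varepsilon\}$, simultaneously for all $\Delta t,\varepsilon\le1$ (Theorem 3). The construction works for ReLU, GELU and SiLU.
- We match this rate from above, using the product bound for small steps (Proposition 1) and a bound independent of $\varepsilon$ and of the module weights for ReLU networks with uniform attention (Theorem 4).

Related work and the proofs of the theorems are in the appendices.

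## II. Background and Setup

**Notation.** A hidden state $X\in\mathbb R^{d\times n}$ has $n$ tokens as columns. The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors, parameters and hidden states, and the operator norm of linear maps. We write $t_+=\max\{t,0\}$.

**Layer normalization.** For $\varepsilon\ge0$, let
$$
\mathrm{LN}(x)=\gamma\odot\frac{Px}{\sqrt{\|Px\|^2/d+\varepsilon}}+\beta,\qquad P=I-\tfrac1d\mathbf 1\mathbf 1^\top ,
$$
applied to each token. The analysis in [1] takes $\varepsilon=0$. Our results also hold for RMSNorm, where $P=I$ and $\beta=0$. Differentiation gives
$$
\|\nabla\mathrm{LN}(x)\|\le\frac{\|\gamma\|_\infty}{\sqrt{\|Px\|^2/d+\varepsilon}}.\tag{1}
$$

**Transformers.** We use the modules of [1]:
$$
f_{\rm attn}(X)=\sum_{l=1}^H W^lV^lX\,\mathrm{softmax}\Big(\frac{(K^lX)^\top Q^lX}{\sqrt k}\Big),\qquad f_{\rm ffn}(X)=W^{(2)}\phi(W^{(1)}X).
$$
The feedforward width is $m$, and $\phi$ is ReLU, GELU or SiLU. The numbers $n,H,k\ge1$ are arbitrary and fixed. Block $i$ computes
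$$
X_{i+1/2}=X_i+\Delta t\,f^\bullet_{\rm attn}(X_i),\qquad X_{i+1}=X_{i+1/2}+\Delta t\,f^\bullet_{\rm ffn}(X_{i+1/2}),
$$
where $f^{\rm Pre}=f\circ\mathrm{LN}^{\rm in}$ and $f^{\rm Peri}=\mathrm{LN}^{\rm out}\circ f\circ\mathrm{LN}^{\rm in}$. The vector $\theta_i$ collects all matrices, gains and LN biases of the block. Pre-LN *with the same weights* means that the output normalizations are deleted.

**Backward pass.** Let $J_{i:D}=\partial X_D/\partial X_i$ be the product of the sublayer Jacobians. Where a ReLU module is not differentiable, we use the usual convention $\phi'(0)=0$. A loss $G$ has gradient $J_{i:D}^\top\nabla G(X_D)$ at layer $i$. Our baseline is the standard product bound; compare [4].

**Proposition 1.** *Suppose that the $\theta_i$ lie in a fixed compact set and that every token along the trajectory satisfies $\|Px\|\ge1/2$. There is $C$, independent of $D,\Delta t,\varepsilon$, such that*
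$$
\log\|J_{i:D}\|\le\begin{cases}CD\Delta t&\text{under Pre-LN},\\ 2D\log(1+C\Delta t/\sqrt\varepsilon)&\text{under Peri-LN}.\end{cases}
$$

*Proof.* By (1), $\mathrm{LN}^{\rm in}$ has bounded derivative along the trajectory. Its values lie in a bounded set, on which the modules have bounded derivatives. The output normalization contributes a factor of at most $\|\gamma\|_\infty/\sqrt\varepsilon$. Multiply over the sublayers. ∎

## III. Gradient Explosion on an Open Set of Weights

We first fix the horizon $T=D\Delta t$ and let the step decrease. In this regime a residual network with a Lipschitz velocity field has bounded gradients.

**Theorem 2 (Robust gradient explosion).** *Let $d\ge6$, $m\ge4$, $T>0$ and $\phi=\mathrm{ReLU}$. There exist a block $\theta_*$, constants $\delta,D_0,C>0$, a nonempty open set $\mathcal X\subset\mathbb R^{d\times n}$, and $\Xi\in\mathbb R^{d\times n}$ with $\|\Xi\|=1$, such that the following holds. Suppose that $D\ge D_0$, $\Delta t=T/D$, $\sqrt\varepsilon\le\delta\Delta t$, and*
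$$
\|\theta_i-\theta_*\|\le\delta,\qquad\|\theta_{i+1}-\theta_i\|\le\delta\Delta t\qquad\text{for all }i.\tag{2}
$$
*Then, for every $X_0\in\mathcal X$:*

*(a) Under Peri-LN, no normalization divides by zero, and*
$$
\|J_{i:D}^\top\Xi\|\ge\tfrac12\,(3/2)^{\lfloor(D-i)/6\rfloor}\qquad\text{for }D/2\le i\le D.
$$

*(b) Under Pre-LN with the same weights, $\|J_{i:D}\|\le C$ for all $i$.*

Thus the fixed linear loss $G(X)=\langle\Xi,X\rangle$ has a gradient of size $e^{\Omega(D)}$ at the middle layer. Condition (2) includes every weight-tied network whose block lies in a ball of the full parameter space. The ball does not shrink with $D$. Condition (2) also includes weights sampled from a slowly varying path.

**The mechanism.** If $F$ is positively homogeneous, the substitution $x=\Delta t\,u$ turns the update $x\mapsto x+\Delta t\,F(x)/\|F(x)\|$ into $u\mapsto u+F(u)/\|F(u)\|$. Near a zero of the module, the step therefore sets only the spatial scale of the dynamics. It does not affect the expansion per layer.

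We use four coordinates $u=(z,s,w)\in\mathbb C\times\mathbb R\times\mathbb R$.

- The coordinate $z$ spirals inward until the inward pull balances the outward error of the Euler step. This holds the module output at size $\Theta(\Delta t)$.
- The coordinate $s$ keeps three ReLU units active.
- The coordinate $w$ follows an approximate tent map with slopes $1$ and $-2$.

The estimates hold with a margin, so they survive perturbation of the weights.

The theorem is consistent with the invariance in [1, Proposition 8]. That identity concerns rescaling a module's value and derivative together. Here the value tends to zero while the derivative stays of order one. The invariance also shows that, at $\varepsilon=0$, the matrices $W^l$ and $W^{(2)}$ in the example can be made arbitrarily small without changing the Peri-LN network.

## IV. Dependence on the Step and the Normalization Constant

Theorem 2 requires $\sqrt\varepsilon$ to be small relative to $\Delta t$. The next example covers the whole range with one choice of weights. When $\varepsilon=0$, we read $\Delta t/\sqrt\varepsilon$ as $\infty$.

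**Theorem 3 (Two-sided growth rate).** *Let $d\ge24$ and $m\ge6$. There exist a sequence of blocks with a finite period $p$, constants $c,C,T>0$, a nonempty open set $\mathcal X$, and an orthogonal projection $\Pi$ of $\mathbb R^d$ with the following property. For all $\Delta t\in(0,1]$, all $\varepsilon\in[0,1]$, all multiples $D$ of $p$ with $D\Delta t\ge T$, and every $X_0\in\mathcal X$, the Peri-LN network satisfies*
$$
cD\min\Big\{1,\frac{\Delta t}{\sqrt\varepsilon}\Big\}\le\log\|J_{0:D}\|\le CD\min\Big\{1,\frac{\Delta t}{\sqrt\varepsilon}\Big\},\tag{3}
$$
$$
\|X_D-\Pi X_0\|\le C(\Delta t+\sqrt\varepsilon).\tag{4}
$$
*Under Pre-LN with the same weights, $\log\|J_{0:D}\|\le CD\Delta t$ on $\mathcal X$ for every $D$.*

**Residual scaling by $1/D$.** The example has zero LN biases, so multiplying its output gains by $T$ is equivalent to multiplying its step by $T$. We obtain fixed weights for which, with $\Delta t=1/D$ and $D$ a large multiple of $p$,
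$$
\|J^{\rm Peri}_{0:D}\|=\exp\Theta\big(\min\{D,\varepsilon^{-1/2}\}\big),\qquad\|J^{\rm Pre}_{0:D}\|=O(1).
$$
Hence the depth-independent bound $\exp O(\varepsilon^{-1/2})$ of Proposition 1 has the optimal order in its exponent. Excluding a small set of exceptional inputs does not improve it.

**The forward pass does not reveal the instability.** By (4), the network converges uniformly on $\mathcal X$ to a linear projection as $\Delta t,\varepsilon\to0$. For the regression target $\Pi X_0$, its squared loss is $O(\Delta t^2+\varepsilon)$. A near-minimizer of the training problem in [1], with a convex terminal cost and a linear target, can therefore have an exponentially large Jacobian at every data point.

The proof again uses a rotating coordinate, now to hold the module outputs at size $\Theta(\Delta t+\sqrt\varepsilon)$. All feedforward modules are linear. At this scale the output normalization acts as a sigmoid, and one period of blocks takes an Euler step of a prescribed vector field. We prescribe a uniformly hyperbolic one.

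## V. Optimality of the Growth Rate

For $\Delta t\le\sqrt\varepsilon$, Proposition 1 matches (3). For larger steps it has an extra factor of order $\log(1+\Delta t/\sqrt\varepsilon)$. At typical inputs we can remove this factor for a class that contains the ReLU network of Theorem 3.

**Theorem 4 (Mean Jacobian).** *Let $\phi=\mathrm{ReLU}$ and $\varepsilon>0$. Suppose that $n=1$ or that all query matrices vanish. Let $\gamma_{\max}$ bound the absolute values of the output gains, and let $X_0$ be uniform on an axis-parallel cube of side $\ell$. The derivative of $X_0\mapsto X_D$ exists almost everywhere and satisfies*
$$
\mathbb E\Big\|\frac{\partial X_D}{\partial X_0}\Big\|\le C^D\Big(1+\frac{D\Delta t\,\gamma_{\max}}{\ell}\Big),
$$
*where $C$ depends only on $d,n,m$.*

Fix the cube and let $\Delta t\le1$. In this class, under the hypotheses of Proposition 1, that proposition and Markov's inequality give
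$$
\log\|\partial X_D/\partial X_0\|=O\big(D\min\{1,\Delta t/\sqrt\varepsilon\}\big)
$$
outside a fraction $e^{-D}$ of the inputs. Theorem 3 attains this order on an entire cube.

## VI. Discussion

Bounded updates and scale-invariant sensitivities do not imply backward stability, even with small residual steps. A stronger guarantee needs an additional hypothesis, such as a lower bound on the module outputs along the trajectory.

Independent randomness across layers supplies such a bound on average. Let $d\ge3$, and add an independent $\xi\sim\mathcal N(0,\sigma^2I)$ to each module output before it is normalized. Since $P$ has rank at least two, $\mathbb E\|P(f+\xi)\|^{-1}\le C/\sigma$ for every $f$. If the hypotheses of Proposition 1 hold almost surely, its proof and (1) give $\mathbb E\log\|J_{0:D}\|\le CD\Delta t/\sigma$. Our examples instead use tied, slowly varying or periodic weights, as in looped and continuous-depth models.

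The results limit what can be proved about the architecture. They do not show that training finds these weights, and our constants are far from practical values. Openness in the weights is proved only for the ReLU module of Section II, which has no output bias. For input-dependent softmax attention with $\Delta t\gg\sqrt\varepsilon$, we do not know whether the logarithmic factor in Proposition 1 can occur at typical inputs.

## Appendix A. Related Work

The singularity of normalization is well known. The norm of the module output appears as a denominator in the gradient bound of [2] and in the Peri-LN dynamics of [5]. Upper bounds on the sensitivity of normalized networks are given in [4], [6], [7]. Buehlmaier [8] measures transient amplification in looped Pre-LN models when the normalizer input is made small. Batch normalization causes exponential gradient growth in random networks without skip connections [9]. We know of no earlier lower bound for Peri-LN with fixed weights that persists on an open set of inputs as the step tends to zero.

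The mechanism is related to numerical chattering in sliding-mode control [10]. The scale invariance of the corresponding Euler schemes is used in [11]. Digital control can produce chaos of small amplitude [12], and Glendinning and Kowalczyk [13] obtain a chaotic attractor whose thickness is proportional to the sampling time. Their expansion comes from a fixed smooth flow, so its rate per unit time stays bounded. In Theorem 2 the rate per unit time is of order $1/\Delta t$.

Several ingredients have precedents. Piecewise smooth maps can be robustly chaotic [14]. A balance between shrinkage and Euler error also sets the norms of scale-invariant weights during training [15]. Tent maps and algebraic oscillation counts are used for deep networks in [16]. Lemma 7 adapts the density argument of [17].

## Appendix B. Proof of Theorem 2

### A. A four-dimensional model

Let $R\ge100$ and $b=1/(20R)$. Choose $\omega\in\mathbb C$ with $|\omega|=1$ and $\operatorname{Re}\omega=-1/(2R)$. For $u=(z,s,w)\in\mathbb C\times\mathbb R\times\mathbb R\cong\mathbb R^4$, write $r=|z|$ and define
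$$
F(u)=(\omega z,\,-s,\,-3Rw_+),\qquad N(u)=F(u)/\|F(u)\|,
$$
$$
\Omega=\{u:\ r\ge R-1,\quad br/2\le s\le2br,\quad-4b\le w\le2br/R\}.
$$

**Lemma 5.** *Let $u\in\Omega$ and $u'=u+N(u)+(0,b,b)+\xi$, where $\|\xi\|\le b^2$. Then:*

1. *$u'\in\Omega$ and $r'\le\max\{r-1/(8R^2),\,R+1\}$.*
2. *If $w\le0$, then $w'\ge w+0.9b$.*
3. *If $r\le R+1$, then $\|\nabla N(u)-\operatorname{diag}(0,0,0,-3\cdot1_{w>0})\|\le C_0/R$, where $C_0$ is an absolute constant.*

*Proof.* On $\Omega$ we have $r^2\le\|F\|^2\le(1+40b^2)r^2$, so $\|N-F/r\|\le20b^2$. Up to errors of at most $21b^2$, the values $r',s',w'$ therefore equal
$$
q(r):=\sqrt{r^2-r/R+1},\qquad s+b-s/r,\qquad w+b-3Rw_+/r.
$$
Note that $21b^2\le\min\{1/(8R^2),\,0.02b\}$. This proves item 2.

On $[R-1,\infty)$ the function $q$ is increasing, fixes $R$, and satisfies $q(r)-r=(1-r/R)/(q(r)+r)$. Hence
$$
|q(r)-r|\le\frac1R,\qquad q(R-1)\ge R-1+\frac1{2R^2},\qquad q(r)\le r-\frac1{4R^2}\ \text{ for }r\ge R+1.
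$$
These inequalities and monotonicity give $r'\ge R-1$, the stated upper bound on $r'$, and $|r'-r|\le0.02$.

The map $t\mapsto t+1-t/r$ sends $[r/2,2r]$ onto $[r/2+1/2,\,2r-1]$. These margins exceed the errors, so $s'/b\in[r'/2,2r']$.

The map $t\mapsto t+1-3Rt_+/r$ is affine on $[-4,0]$ and on $[0,2r/R]$. Its values at the three endpoints are $-3$, $1$ and $2r/R-5$. Since $2r/R\ge1.98$, all three lie in $[-3.02,\,2r/R-0.98]$. Thus $w'/b\in[-4,2r'/R]$, which completes item 1.

For item 3, use $\nabla N=(I-NN^\top)\nabla F/\|F\|$. Since $\|F\|=R+O(1)$, we have
$$
\nabla F/\|F\|=\operatorname{diag}(0,0,0,-3\cdot1_{w>0})+O(1/R).
$$
The last entry of $N$ has modulus at most $6b$, so the projection changes this matrix by $O(1/R)$. ∎

Fix $R$ so large that, in any product of at most six matrices of norm at most $2$, changing each factor by at most $2C_0/R$ changes the product by at most $1/10$.

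### B. The reference block

Choose orthonormal vectors $e_0,\dots,e_4\perp\mathbf 1$, and put $E=[e_1,e_2,e_3,e_4]$. Define invertible linear maps of $\mathbb R^4$ by
$$
Lu=\big(s,\ s+\tfrac b4\operatorname{Re}z,\ s+\tfrac b4\operatorname{Im}z,\ w\big),\qquad Au=(\omega z,-s,-3Rw).
$$
On a neighborhood of $\Omega$ the first three entries of $Lu$ are positive, so
$$
(Lu)_+=LA^{-1}F(u).\tag{5}
$$
The block $\theta_*$ is defined as follows.

- The first four rows of $W^{(1)}$ form $LE^\top$. Every other row is $-e_0^\top$.
- The first four columns of $W^{(2)}$ form $EAL^{-1}$. The other columns vanish.
- All queries and keys vanish, $W^1V^1=(e_3+e_4)e_0^\top$, and the other heads vanish.
- All LN biases vanish. The output gain of the attention sublayer is $\sqrt2\,b\,d^{-1/2}\mathbf 1$. The other gains are $d^{-1/2}\mathbf 1$.

At $(\theta,\varepsilon)=(\theta_*,0)$, if all tokens are near $e_0$, every column of $f^{\rm Peri}_{\rm attn}$ equals $E(0,b,b)$. The attention output is nonzero there, so $f^{\rm Peri}_{\rm attn}$ is smooth in $(X,\theta,\varepsilon)$ nearby.

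### C. The forward trajectory

Write $h=\Delta t$, and let $a>0$ be small. Set $\delta=a^2$ and $D_0=T/a^2$, so that $h\le a^2$. Let $\mathcal X$ consist of the inputs whose tokens are all at distance less than $a^2$ from $e_0+aEu_*$, where $u_*=(1,b,b/R)$. From here on, constants in $O(\cdot)$ may depend on $R$, $T$ and the dimensions, but not on $a$ or $D$.

Define
$$
U(x;\theta)=L^{-1}\big[W^{(1)}\mathrm{LN}^{\rm in}(x)\big]_{1:4},
$$
using the input normalization of the feedforward sublayer. This function is smooth in $(x,\theta,\varepsilon)$ near $(e_0,\theta_*,0)$. At $(\theta_*,0)$ it equals $E^\top x/\|Px\|$, whose derivative at $e_0$ is $E^\top$. For each token, put
$$
u_i=U(x_{i+1/2};\theta_i)/h.
$$
We prove by induction that, for all tokens and all $i<D$,
$$
u_i\in\Omega,\qquad r_i\le2a/h,\qquad\|x_{i+1/2}-e_0\|\le\sqrt a.\tag{6}
$$

Initially $hu_0=au_*+O(a^2)$. The point $u_*$ lies in the open cone $\{br/2<s<2br,\ 0<w<2br/R\}$, and $a/h\ge1/a$. Thus (6) holds at $i=0$ for small $a$.

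Assume (6) up to index $i$. All units after the fourth are inactive. By (5), the feedforward output is $h(E+\Delta_i)F(u_i)$, where $\Delta_i$ depends only on $\theta_i$ and $\|\Delta_i\|=O(\delta)$. The normalized output is $\mathcal V_i(F(u_i))$, with
$$
\mathcal V_i(F)=\sqrt d\,\gamma_i\odot\frac{P(E+\Delta_i)F}{\sqrt{\|P(E+\Delta_i)F\|^2+d\varepsilon/h^2}}+\beta_i.
$$
Here $\sqrt d\,\gamma_i=\mathbf 1+O(\delta)$, $\beta_i=O(\delta)$ and $\varepsilon/h^2\le\delta^2$.

Uniformly on $\|F\|\ge1$, the map $\mathcal V_i$ and its derivative are within $O(\delta)$ of $F\mapsto EF/\|F\|$ and its derivative. On the unit sphere this follows from smooth dependence on the parameters. The general case follows by dividing numerator and denominator by $\|F\|$. Consequently,
$$
f^{\rm Peri}_{\rm ffn}(x_{i+1/2})=EN(u_i)+O(\delta),\qquad h\nabla f^{\rm Peri}_{\rm ffn}(x_{i+1/2})=E\,\nabla N(u_i)E^\top+O(\sqrt a).\tag{7}
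$$
Including the next attention sublayer gives
$$
x_{i+3/2}-x_{i+1/2}=hE\big(N(u_i)+(0,b,b)\big)+O(\delta h).\tag{8}
$$
On this segment $\nabla_xU=E^\top+O(\sqrt a)$. By (2), replacing $\theta_i$ with $\theta_{i+1}$ changes $U$ by $O(\delta h)$. Therefore
$$
u_{i+1}=u_i+N(u_i)+(0,b,b)+O(\sqrt a).
$$
For small $a$, Lemma 5 applies. It yields $u_{i+1}\in\Omega$ and $r_{i+1}\le\max\{r_i,R+1\}\le2a/h$.

Since $\|u\|\le2r$ on $\Omega$, we get $U(x_{i+3/2};\theta_{i+1})=O(a)$, and hence $E^\top x_{i+3/2}=O(a)$. Summing (8) gives $(I-EE^\top)x_{i+3/2}=e_0+O(a^2)$. Thus $\|x_{i+3/2}-e_0\|=O(a)\le\sqrt a$, which completes the induction. In particular, no denominator vanishes.

Lemma 5 has two further consequences.

- We have $r_i\le R+1$ once $i\ge16R^2a/h$. For small $a$, this includes all $i\ge D/2$.
- Each token has $w_i>0$ at least once in any six consecutive indices. Otherwise five increases of at least $0.9b$, starting from $w\ge-4b$, would end at a nonpositive value.

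### D. The backward pass

Let $M_i$ act on each token by $I-3\cdot1_{w_i>0}\,e_4e_4^\top$, using that token's $w_i$. The attention sublayer has Jacobian $I+O(h)$. By (7) and Lemma 5, for $i\ge D/2$ the Jacobian of block $i$ is within $C_0/R+O(\sqrt a)\le2C_0/R$ of $M_i$.

Let $\mathcal W$ be the space of matrices whose columns are multiples of $e_4$. A product of six consecutive $M_i$ is the identity on $\mathcal W^\perp$. On $\mathcal W$ it is diagonal, with entries of modulus at least $2$. By the choice of $R$, the true product differs from it by at most $1/10$.

Write $Y=Y_\parallel+Y_\perp$ according to $\mathcal W\oplus\mathcal W^\perp$, and suppose that $\|Y_\perp\|\le\|Y_\parallel\|$. The image $Y'$ under the transpose of the true product satisfies
$$
\|Y'_\parallel\|\ge(2-\sqrt2/10)\|Y_\parallel\|,\qquad\|Y'_\perp\|\le(1+\sqrt2/10)\|Y_\parallel\|.
$$
So the cone condition is preserved, and $\|Y_\parallel\|$ grows by a factor of at least $3/2$. Start from any unit $\Xi\in\mathcal W$ and group the blocks in sixes from layer $D$ backward. The product of the at most five remaining blocks has least singular value at least $9/10$. This proves (a).

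For (b), both modules of $\theta_*$ take values orthogonal to $e_0$, and their inputs are bounded. Under Pre-LN, each sublayer therefore changes $\langle e_0,x\rangle$ by $O(\delta h)$. Hence $\|Px\|\ge\langle e_0,x\rangle\ge1/2$ throughout, and Proposition 1 applies. ∎

## Appendix C. Proof of Theorem 3

### A. An expanding vector field

**Lemma 6.** *There exist a smooth odd vector field $g$ on $\mathbb R^9$, a compact set $\mathcal K$ with nonempty interior, and $\kappa,c_0>0$ with the following properties. Suppose that $v_0\in\mathcal K$ and*
$$
v_{t+1}=v_t+\tau_t(g(v_t)+\xi_t),\qquad0<\tau_t\le\kappa,\quad\|\xi_t\|\le\kappa.
$$
*Then all $v_t$ lie in $\mathcal K$. If $A_t\in\mathbb R^{11\times11}$ satisfy $\|A_t-\nabla g(v_t)\oplus0\|\le\kappa$, then*
$$
\|(I+\tau_{N-1}A_{N-1})\cdots(I+\tau_0A_0)\|\ge c_0\exp\Big(\tfrac14\sum_{t<N}\tau_t\Big).
$$

*Proof.* Let $\mathcal M$ be the unit tangent bundle of a closed surface of curvature $-1$. This compact three-manifold has a smooth frame $(Y_+,Y_0,Y_-)$ in which $Y_0$ generates the geodesic flow and the time-$t$ map sends $Y_\pm$ to $e^{\pm t}Y_\pm$ [18].

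Embed $\mathcal M$ in $\mathbb R^6$ by Whitney's theorem, with normal bundle $\mathcal N$. Its normal bundle in $\mathbb R^9$ is $\mathcal N\oplus\mathbb R^3\cong\mathcal N\oplus T\mathcal M$, which is trivial. So $\mathcal M$ has a bounded tubular neighborhood $\mathcal U\cong\mathcal M\times\mathbb R^6$, with normal coordinate $\nu$. After a translation, $\mathcal U$ is disjoint from $-\mathcal U$. Put $\mathcal K=\{\|\nu\|\le1\}$ and $g=(Y_0,-\nu)$ near $\mathcal K$. Cut $g$ off inside $\mathcal U$ and extend it to an odd field.

If $v_t\in\mathcal K$, then $\nu(v_{t+1})=(1-\tau_t)\nu(v_t)+O(\kappa\tau_t)$. For small $\kappa$, this gives $v_{t+1}\in\mathcal K$.

Let $B(v)=[Y_+,Y_0,Y_-,\partial_{\nu_1},\dots,\partial_{\nu_6}]\oplus I_2$, and let $\Phi_\tau$ be the flow of $g$. On $\mathcal K$,
$$
(\nabla\Phi_\tau(v)\oplus I_2)B(v)=B(\Phi_\tau(v))e^{\tau S},\qquad S=\operatorname{diag}(1,0,-I_7,0,0).
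$$
Also $\nabla\Phi_\tau=I+\tau\nabla g+O(\tau^2)$ and $\Phi_{\tau_t}(v_t)=v_{t+1}+O(\kappa\tau_t)$. Thus
$$
B(v_{t+1})^{-1}(I+\tau_tA_t)B(v_t)=I+\tau_t(S+O(\kappa)).
$$
Apply this matrix to $(\zeta_1,\zeta')\in\mathbb R\times\mathbb R^{10}$ with $\|\zeta'\|\le|\zeta_1|$. The new first entry has modulus at least $(1+\tau_t/2)|\zeta_1|$. The remaining entries have norm at most $(1+O(\kappa\tau_t))|\zeta_1|$. For small $\kappa$ the cone condition is preserved. Iterate, using $1+\tau/2\ge e^{\tau/4}$ and the boundedness of $B^{\pm1}$ on $\mathcal K$. ∎

**Lemma 7.** *Let $\psi(t)=t/\sqrt{1+t^2}$. On any closed ball centered at the origin, every smooth odd function is a $C^1$ limit of linear combinations of the functions $v\mapsto\psi(\langle c,v\rangle)$.*

*Proof.* Repeated difference quotients of $\psi(\lambda\langle c,v\rangle)$ at $\lambda=0$ show that the closed span contains $\psi^{(l)}(0)\langle c,v\rangle^l$. By the binomial series, $\psi^{(l)}(0)\ne0$ for every odd $l$. The $l$-th powers of linear forms span the homogeneous polynomials of degree $l$, so the closed span contains all odd polynomials. Approximate the given function by polynomials in $C^1$ and take their odd parts. ∎

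We can therefore fix
$$
\tilde g(v)=\sum_{j=1}^{p-1}g_j(v),\qquad g_j(v)=a_j\psi(\langle c_j,v\rangle)\,o_j,
$$
where the $o_j$ are coordinate vectors of $\mathbb R^9$, such that $\tilde g$ and $\nabla\tilde g$ are within $\kappa/2$ of $g$ and $\nabla g$ on $\mathcal K$.

### B. The blocks

Let $\alpha>0$ be small. Put $h=\alpha^3\Delta t$, and choose $\omega\in\mathbb C$ with $|\omega|=1$ and $\operatorname{Re}\omega=-\alpha^2/2$. Constants in $O(\cdot)$ do not depend on $\alpha,\Delta t,\varepsilon$ or $D$.

Take twelve unit vectors of the form $(\dots,1,-1,\dots)/\sqrt2$ with disjoint supports. Call the first one $e_0$. Denote the coordinates of a token along the others by $(z,y)\in\mathbb C\times\mathbb R^9$, and let $\Pi$ set these eleven coordinates to zero. A gain vector that is constant on each support can scale the twelve coordinates independently.

All LN biases vanish, and all input gains equal $\mathbf 1$. Each attention module has zero queries and keys, $W^1V^1=e_0e_0^\top$, no other nonzero head, and output gain zero. Under Peri-LN it has no effect, and its denominator is positive as long as all tokens have $\langle e_0,x\rangle>0$. The tokens thus evolve independently.

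Each of the three activations satisfies $\phi(t)-\phi(-t)=t$. So six units realize any linear map of rank at most three. We take the feedforward module of block $j$ to be $\alpha^{-3}M_j$, where $M_j$ vanishes on the range of $\Pi$ and
$$
M_0(z,y)=(\omega z,0),\qquad M_j(z,y)=(z,\langle c_j,y\rangle o_j)\quad(1\le j<p).
$$
The output gain of block $0$ is $\alpha^4/\sqrt d$. For $j\ge1$ it is $\alpha^3a_j/\sqrt d$ on $y$ and zero elsewhere. None of these weights depends on $\Delta t$, $\varepsilon$ or $D$.

Set
$$
\eta(x)=\alpha^3\sqrt{\varepsilon(\|Px\|^2+d\varepsilon)},\qquad\rho(x)=\sqrt{|z|^2+\eta(x)^2}.
$$
Substituting both normalizations gives $f^{\rm Peri}_{\rm ffn}(x)=\sqrt d\,\gamma\odot M_jx/\sqrt{\|M_jx\|^2+\eta^2}$. The blocks therefore act exactly as
$$
\text{block }0:\ \ z\leftarrow z+h\alpha\omega z/\rho,\qquad\qquad\text{block }j\ge1:\ \ y\leftarrow y+h\,g_j(y/\rho).\tag{9}
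$$
In particular, $\Pi x$ is conserved.

Fix an open ball $\mathcal K_0$ whose closure lies in the interior of $\mathcal K$. Let $\mathcal X$ consist of the inputs whose tokens satisfy
$$
\|\Pi x-e_0\|<1/4,\qquad\alpha<|z|<2\alpha,\qquad y/|z|\in\mathcal K_0.
$$
Put $\bar\eta=\eta(\Pi x)$, which lies between two positive constant multiples of $\alpha^3\sqrt\varepsilon$. We have $\|\nabla\eta\|\le\alpha^3$. As long as
$$
|z|^2+\|y\|^2\le1,\tag{10}
$$
we also have $\bar\eta\le\eta\le2\bar\eta$.

### C. The scale of the module outputs

A subscript $t$ now denotes the start of period $t$. Put $\tau_t=h/\rho_t$. From (9),
$$
|z_{t+1}|^2=|z_t|^2\big(1+\alpha^2\tau_t(\tau_t-\alpha)\big),\qquad|z_{t+1}-z_t|\le\alpha h.\tag{11}
$$
While (10) holds, this has three consequences.

*(i) We have $\tau_t\le4\alpha$.* This is immediate if $\bar\eta\ge h/(4\alpha)$. Otherwise $\eta<h/(2\alpha)$, and we show that the initial inequality $|z|\ge h/(4\alpha)$ persists. If $|z_t|\le h/(2\alpha)$, then $\tau_t\ge\alpha$, so $|z|$ does not decrease. If $|z_t|>h/(2\alpha)$, then $|z_{t+1}|\ge h/(2\alpha)-\alpha h\ge h/(4\alpha)$.

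*(ii) We have $\rho_t\le3\alpha$.* The modulus $|z|$ can increase only when $\rho_t<h/\alpha$, and then $|z_{t+1}|\le2h/\alpha\le2\alpha^2$. So $|z_t|\le2\alpha$, while $\eta=O(\alpha^3)$.

*(iii) For $t\ge t_0:=12/(\alpha^2h)$, we have $\rho_t\le2r_*$, where $r_*=2\max\{h/\alpha,\bar\eta\}$.* If $|z_t|>r_*$, then $\tau_t\le\alpha/2$ and $\rho_t\le\sqrt2|z_t|$. By (11),
$$
|z_{t+1}|\le|z_t|(1-\alpha^3\tau_t/4)\le|z_t|-\alpha^3h/6.
$$
Thus $|z|$ enters $[0,r_*]$ by time $t_0$. It stays there by the argument for (ii).

### D. One period is an Euler step

Put $v_t=y_t/\rho_t$. Since $\rho_0/|z_0|=1+O(\alpha^4)$, we have $v_0\in\mathcal K$. Suppose inductively that $v_t\in\mathcal K$ and that (10) has held so far.

By (ii), $|z_t|+\|y_t\|=O(\alpha)$. During the next period, $z$ moves by at most $\alpha h$ and $y$ moves by $O(h)$, so (10) continues to hold. Since $\|\nabla\eta\|\le\alpha^3$, the value of $\rho$ changes by $O(\alpha h)$. Throughout the period, therefore,
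$$
\rho=\rho_t(1+O(\alpha\tau_t))>0,\qquad y/\rho=v_t+O(\tau_t).
$$
Summing (9) and using (i) gives
$$
v_{t+1}=v_t+\tau_t\big(\tilde g(v_t)+O(\alpha)\big).
$$
For small $\alpha$, Lemma 6 gives $v_{t+1}\in\mathcal K$. This completes the induction, so (i)–(iii) hold at all times.

Now differentiate (9) in the coordinates $(y,z/\alpha)$, holding $\Pi x$ fixed. We have $\nabla_y\rho=O(\alpha^3)$ and $\nabla_z\rho=O(1)$.

- For block $0$, the derivative of the new $z/\alpha$ is $I+O(\alpha\tau_t)$ with respect to $z/\alpha$, and $O(\alpha^3\tau_t)$ with respect to $y$.
- For block $j\ge1$, the derivative of the new $y$ is $I+\tau_t(\nabla g_j(v_t)+O(\alpha))$ with respect to $y$, and $O(\alpha\tau_t)$ with respect to $z/\alpha$.

The Jacobian of the period is thus
$$
I+\tau_t\big(\nabla\tilde g(v_t)\oplus0+O(\alpha)\big).
$$
Fix $\alpha$ small enough for Lemma 6 to apply. Undoing the change of coordinates costs at most a factor $\alpha$, so
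$$
\|J_{0:D}\|\ge\alpha c_0\exp\Big(\tfrac14\sum_{t<D/p}\tau_t\Big).\tag{12}
$$

### E. Conclusion

Constants may now depend on $\alpha$. Let $\mu=\min\{1,\Delta t/\sqrt\varepsilon\}$. By (i) and $\rho_t\ge\bar\eta$, we have $\tau_t\le C\mu$ for all $t$. By (iii), $\tau_t\ge c\mu$ for $t\ge t_0=12/(\alpha^5\Delta t)$.

If $T$ is large and $D\Delta t\ge T$, at least half of the periods have $t\ge t_0$. Moreover $D\mu\ge D\Delta t\ge T$, so increasing $T$ absorbs the prefactor in (12). This proves the lower bound in (3).

Each map in (9) has full Jacobian $I+O(\tau_t)$, which proves the upper bound. At the final time, $|z|+\|y\|=O(\rho)\le C(\Delta t+\sqrt\varepsilon)$ by (iii). This proves (4).

Under Pre-LN, the feedforward sublayers preserve $\langle e_0,x\rangle$ and the attention sublayers increase it. Hence $\|Px\|\ge3/4$ throughout, and Proposition 1 gives the last claim. ∎

## Appendix D. Proof of Theorem 4

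We use Milnor's bound [19]: the common zero set in $\mathbb R^N$ of polynomials of degree at most $r$ has at most $r(2r-1)^{N-1}$ connected components.

Since $\varepsilon>0$, the network is locally Lipschitz and hence differentiable almost everywhere. Fix all input entries but one, called $t$, and let $g(t)$ be one entry of $X_D$. Introduce a variable for each intermediate scalar in the network. Under our hypothesis the attention modules are linear. The nonlinear operations are encoded as follows.

- For a normalization, add a variable $\lambda$ with $\lambda^4(\|Px\|^2/d+\varepsilon)=1$. The output is $\lambda^2\gamma\odot Px+\beta$.
- For a ReLU with input $a$, add variables $\lambda_1,\lambda_2$ with $a=\lambda_1^2-\lambda_2^2$ and $\lambda_1\lambda_2=0$. The output is $\lambda_1^2$.

Each level set of $g$ is then the projection of a zero set of polynomials of degree at most six in $N\le C_1D$ variables, where $C_1$ depends only on $d,n,m$. It therefore has at most $11^N$ components.

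A point at which $g'$ exists and is nonzero is isolated in its level set. So each level set contains at most $11^N$ such points. On an interval $I$ of length $\ell$, the area formula gives
$$
\int_I|g'(t)|\,dt\le11^N\Big(\max_Ig-\min_Ig\Big).
$$
Each entry of a normalized module output ranges over an interval of length at most $2\sqrt d\,\gamma_{\max}$. Summing over the $2D$ sublayers, as in the proof of [1, Theorem 6], gives
$$
\max_Ig-\min_Ig\le\ell+4\sqrt d\,D\Delta t\,\gamma_{\max}.
$$
Divide by $\ell$, average over the other input entries, and sum over the $(nd)^2$ entries of the Jacobian. ∎
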